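\documentclass{article}
\usepackage[a4paper, total={6.5in,9in}]{geometry}
\usepackage[numbers, sort, comma, square]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\pto}{\overset{p}{\to}}

\title{A One-Step Proof of the Efficiency Guarantee for\\ Randomized Experiments with Foundation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions from foundation models can sharpen the analysis of a randomized experiment, even when they are biased. De Bartolomeis et al.\ showed that their H-AIPW estimator is asymptotically normal and asymptotically at least as precise as each estimator it combines. Their proof, like later proofs of related results, makes two approximations: one for the fitted outcome model and one for the estimated weights. In this paper, we give a proof that makes only one. We rescale the error of the fitted model and treat it as an additional model whose weight tends to zero. The full theorem then follows from one exact identity, one second-moment calculation and the scalar central limit theorem, with no preliminary limit theorem for fitted models. The same argument covers cross-fitting and linear models fitted without sample splitting.
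\end{abstract}

\section{Introduction}
Randomized experiments are often too small to estimate a treatment effect precisely, while foundation models can predict the participants' outcomes at little cost. To use such predictions without having to trust them, \citet{debartolomeis2025} introduced Hybrid Augmented Inverse Probability Weighting (H-AIPW). This estimator averages several AIPW estimators, one built on a fitted outcome regression and the others on foundation models, with weights that minimize the estimated variance. Their main theorem states that the average is asymptotically normal and that its asymptotic variance does not exceed that of any component.

However, H-AIPW contains two estimated objects, and they appear to need different arguments. The outcome regression is an arbitrary function, but it is independent of the experiment. The weights are finite-dimensional, but they depend on the experiment. Accordingly, the proofs we know first establish a limit theorem for AIPW with a fitted model, and then make a second approximation to handle the weights \citep{debartolomeis2025,mezger2026,chernozhukov2026}.

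Is the first of these stages needed? In this paper, we show that the second stage can absorb it. Divided by its norm, the error of the fitted model is just another model of bounded norm that does not depend on the experiment. Its weight in H-AIPW tends to zero. Hence all of the estimation error lies in finitely many scalar coefficients, and a single approximation removes it. The theorem is due to \citet{debartolomeis2025}; our contribution is the proof, which is given in full in Appendix~\ref{apx:main}.

\section{Related work}
AIPW estimators originate with \citet{robins1994}. In a randomized experiment, they equal an unadjusted estimator minus a mean-zero augmentation term \citep{tsiatis2008}; the product form of the score that we use appears in \citet{wu2018}. The augmentation is a control variate, and it is classical that consistently estimating the coefficients of finitely many fixed control variates has no first-order cost (see e.g.\ \citet{glynn2002}). Our proof reduces the theorem to that argument, which we spell out.

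\paragraph{Combining estimators}
Variance-minimizing weights were used for forecasts by \citet{bates1969} and studied for general estimators by \citet{lavancier2016}. Their results compare estimated weights with oracle weights, and leave the limit law of the oracle combination to be established separately. Closest to our work, \citet{mezger2026} prove the analogue of the H-AIPW theorem for the risk ratio, including cross-fitting and consistency of the covariance estimate, and \citet{chernozhukov2026} prove a version for convex combinations and general linear functionals. Both papers, like \citet{debartolomeis2025}, treat the fitted model and the weights in separate steps. Appendix~\ref{apx:compare} compares the arguments.

\paragraph{Controlling the fitted model}
The usual tool under sample splitting is Chebyshev's inequality conditional on the training sample \citep{chernozhukov2018,kennedy2020}. Dividing by the norm of the estimation error is not new: \citet{kennedy2020} normalize the empirical process term in this way to prove their sample-splitting lemma, and it is the same scaling that shows a bounded linear map to be continuous. We apply the normalization to the model itself and add the result to the ensemble, so that no separate lemma is required.

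\section{Background on randomized experiments}
The experiment $\DD$ consists of $n$ i.i.d.\ copies $(X_i,A_i,Y_i)$ of $(X,A,Y)$. Here $X\in\RR^d$ holds the covariates, $A\in\{0,1\}$ is the treatment, and $Y=Y(A)$ is one of two potential outcomes $Y(0),Y(1)$. We require only $\EE[Y^2]<\infty$, whereas \citet{debartolomeis2025} take $Y$ to be bounded. The target is the average treatment effect
\[
\theta:=\EE[Y(1)-Y(0)].
\]

\begin{assumption}[Randomization with known propensity score]\label{asm}
For $a=0,1$,
\begin{align*}
(i)&\;\; Y(a)\text{ is independent of }A;\\
(ii)&\;\; \PP(A=a\mid X)=\pi_a\text{ for a known constant }\pi_a>0.
\end{align*}
\end{assumption}

This is the setting of \citet{debartolomeis2025}. Their displayed assumption mentions only $\PP(A=a)$, but the accompanying text specifies that $\pi_a$ is the known propensity score, and their proof uses it as in (ii). Appendix~\ref{apx:propensity} shows that the marginal condition alone would not suffice.

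\subsection{Augmented Inverse Probability Weighting}
A \emph{model} is a measurable function $g:\RR^d\times\{0,1\}\to\RR$ with finite norm
\[
\|g\|:=\|g(\cdot,0)\|_{L^2(\PP)}+\|g(\cdot,1)\|_{L^2(\PP)}.
\]
Its AIPW score and estimator are
\[
\psi(g):=g(X,1)-g(X,0)+\frac{A}{\pi_1}\big(Y-g(X,1)\big)-\frac{1-A}{\pi_0}\big(Y-g(X,0)\big),
\qquad
\widehat\theta(g):=\frac1n\sum_{i=1}^n\psi_i(g),
\]
where the subscript $i$ denotes evaluation at unit $i$. Fitted models are taken to be jointly measurable in their argument and their training data. We write $\pto$ and $\rightsquigarrow$ for convergence in probability and in distribution, under the joint law of all the data.

\section{Methodology}
We first recall the H-AIPW estimator and state its guarantee. We then describe the idea of the proof and two further settings in which it applies.

\subsection{The hybrid estimator}
Let $f_1,\dots,f_k$ be fixed models, such as pretrained foundation models, and let $\widehat h$ be a fitted model with a deterministic limit $h^\dagger$. None of them needs to predict $Y$ well. Put
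\[
(g_1,\dots,g_{k+1}):=(h^\dagger,f_1,\dots,f_k),\qquad
\Sigma:=\operatorname{Cov}\big[(\psi(g_1),\dots,\psi(g_{k+1}))^\top\big],\qquad
V_\lambda:=\lambda^\top\Sigma\lambda,
\]
and let $\widehat\Sigma$ be the sample covariance matrix of the vectors $(\psi_i(\widehat h),\psi_i(f_1),\dots,\psi_i(f_k))^\top$. The oracle and estimated weights are
\begin{equation}\label{eq:weights}
\lambda^\star:=\frac{\Sigma^{-1}\one}{\one^\top\Sigma^{-1}\one},
\qquad
\widehat\lambda:=\frac{\widehat\Sigma^{-1}\one}{\one^\top\widehat\Sigma^{-1}\one}.
\end{equation}
These are the usual minimizers of $\lambda^\top\Sigma\lambda$ and $\lambda^\top\widehat\Sigma\lambda$ subject to $\one^\top\lambda=1$. If $\widehat\Sigma$ is singular, $\widehat\lambda$ may be any weights that sum to one. The H-AIPW estimator is
\[
\widehat\theta_{\hat\lambda}:=\widehat\lambda_1\,\widehat\theta(\widehat h)+\sum_{j=1}^k\widehat\lambda_{j+1}\,\widehat\theta(f_j).
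\]

\paragraph{Validity and efficiency}
The following is Theorem 1 of \citet{debartolomeis2025}, with its hypotheses written out.

\begin{theorem}[Limit law of H-AIPW]\label{thm}
Let Assumption~\ref{asm} hold. Let $\widehat h$ be trained on a sample $\tilde\DD$ independent of $\DD$, with $\|\widehat h-h^\dagger\|\pto0$ for a fixed model $h^\dagger$. If $\Sigma$ is non-singular and $\widehat\Sigma\pto\Sigma$, then
\[
\sqrt n\,(\widehat\theta_{\hat\lambda}-\theta)\rightsquigarrow\mathcal N(0,V_{\lambda^\star})
\qquad\text{and}\qquad
V_{\lambda^\star}\le\Sigma_{jj}\quad\text{for }j=1,\dots,k+1.
\]
\end{theorem}

The proof is in Appendix~\ref{apx:main}. Its idea is to write
\[
\widehat h=h^\dagger+\delta g_0,\qquad\text{with }\|g_0\|\le1\text{ and }\delta\pto0.
\]
H-AIPW is then the AIPW estimator of a linear combination of $g_0,g_1,\dots,g_{k+1}$, whose coefficients converge to $(0,\lambda^\star)$. The new model $g_0$ need not converge to anything. Since its limiting coefficient is zero, a bound on its norm is enough.

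\subsection{Fitting the outcome model on the experiment}
In practice $\widehat h$ is fitted on $\DD$ itself, and Algorithm 1 of \citet{debartolomeis2025} uses cross-fitting. In our proof, this only adds finitely many terms with vanishing coefficients.

\begin{proposition}[Cross-fitted and linear models]\label{prop}
Theorem~\ref{thm} remains true if its condition on $\widehat h$ is replaced by either of the following, with $m$ fixed.
\begin{enumerate}
\item[(a)] The units are split into folds $I_1,\dots,I_m$, independently of the data. For $i\in I_r$, the score $\psi_i(\widehat h)$ stands for $\psi_i(\widehat h_r)$, where $\widehat h_r$ is trained without the units in $I_r$ and $\|\widehat h_r-h^\dagger\|\pto0$.
\item[(b)] For fixed models $u_1,\dots,u_m$, we have $\widehat h=\sum_r\widehat\beta_ru_r$ and $h^\dagger=\sum_r\beta_ru_r$, where $\widehat\beta\pto\beta$. The vector $\widehat\beta$ may depend on $\DD$ in any way.
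\end{enumerate}
In both cases, and in Theorem~\ref{thm}, the hypothesis $\widehat\Sigma\pto\Sigma$ follows from the others.
\end{proposition}

The proof is in Appendix~\ref{apx:prop}; Theorem~\ref{thm} does not depend on it. Conclusions of this kind are known \citep{tsiatis2008,mezger2026}, and we include them to show that the shorter argument loses no generality. Since $\widehat\lambda^\top\widehat\Sigma\widehat\lambda\pto V_{\lambda^\star}>0$, the usual Wald interval has its nominal asymptotic coverage in all three settings.

\section{Conclusion}
We proved the H-AIPW theorem by treating the error of the outcome regression as one more model with a vanishing weight. The earlier proofs are not long, and each ingredient of ours is classical. The simplification is that their two approximation arguments become one. A limitation, shared with the original theorem, is that the guarantee is asymptotic and concerns a fixed number of models with a non-singular covariance matrix.

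\begin{thebibliography}{99}
\bibitem[Bates and Granger(1969)]{bates1969}
J.~M. Bates and C.~W.~J. Granger.
The combination of forecasts.
\emph{Operational Research Quarterly}, 20(4):451--468, 1969.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21(1):C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2026)]{chernozhukov2026}
V.~Chernozhukov, J.~Li, A.~Ni, A.~Horta\c{c}su, and B.~Zhang.
Design-based inference with AI predictions.
arXiv:2611.39336, 2026.

\bibitem[De~Bartolomeis et~al.(2025)]{debartolomeis2025}
P.~De~Bartolomeis, J.~Abad, G.~Wang, K.~Donhauser, R.~M. Duch, F.~Yang, and I.~J. Dahabreh.
Efficient randomized experiments using foundation models.
arXiv:2502.04262, 2025.

\bibitem[Glynn and Szechtman(2002)]{glynn2002}
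P.~W. Glynn and R.~Szechtman.
Some new perspectives on the method of control variates.
In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2000}, pages 27--49. Springer, 2002.

\bibitem[Kennedy et~al.(2020)]{kennedy2020}
E.~H. Kennedy, S.~Balakrishnan, and M.~G'Sell.
Sharp instruments for classifying compliers and generalizing causal effects.
\emph{The Annals of Statistics}, 48(4):2008--2030, 2020.

\bibitem[Lavancier and Rochet(2016)]{lavancier2016}
F.~Lavancier and P.~Rochet.
A general procedure to combine estimators.
\emph{Computational Statistics \& Data Analysis}, 94:175--192, 2016.

\bibitem[Mezger et~al.(2026)]{mezger2026}
V.~Mezger, N.~Kr\"uger, and G.~Hahn.
Integration of external predictions for efficient estimation of the risk ratio.
arXiv:2610.00769, 2026.

\bibitem[Robins et~al.(1994)]{robins1994}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always observed.
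\emph{Journal of the American Statistical Association}, 89(427):846--866, 1994.

\bibitem[Tsiatis et~al.(2008)]{tsiatis2008}
A.~A. Tsiatis, M.~Davidian, M.~Zhang, and X.~Lu.
Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: a principled yet flexible approach.
\emph{Statistics in Medicine}, 27(23):4658--4677, 2008.

\bibitem[Wu and Gagnon-Bartsch(2018)]{wu2018}
E.~Wu and J.~A. Gagnon-Bartsch.
The LOOP estimator: adjusting for covariates in randomized experiments.
\emph{Evaluation Review}, 42(4):458--488, 2018.
\end{thebibliography}

\newpage
\section*{Appendices}
These appendices contain the proofs, a comparison with earlier arguments, and a remark on Assumption~\ref{asm}.

\appendix
\section{Methodology}
\subsection{Proofs}
The proof of Theorem~\ref{thm} uses three textbook facts.
\begin{itemize}
\item \emph{Central limit theorem.} For i.i.d.\ real $\xi_i$ with mean $\mu$ and finite variance $\sigma^2$, we have $n^{-1/2}\sum_{i\le n}(\xi_i-\mu)\rightsquigarrow\mathcal N(0,\sigma^2)$.
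\item \emph{Slutsky's lemma.} Adding a term that tends to zero in probability does not change a limit in distribution.
\item \emph{Product rule.} If $c_n\pto0$ and $\sup_n\EE[C_n^2]<\infty$, then $c_nC_n\pto0$, however $c_n$ and $C_n$ depend on each other. Indeed, $\PP(|c_nC_n|>\varepsilon)\le\PP(|c_n|>\varepsilon/M)+\EE[C_n^2]/M^2$ for every $M>0$.
\end{itemize}

\subsubsection{Proof of Theorem~\ref{thm}}\label{apx:main}
Put $W:=A/\pi_1-(1-A)/\pi_0$ and $\bar g(x):=\pi_0\,g(x,1)+\pi_1\,g(x,0)$. Checking the cases $A=1$ and $A=0$ gives
\begin{equation}\label{eq:score}
\psi(g)=W\,\big(Y-\bar g(X)\big).
\end{equation}
By Assumption~\ref{asm}, $\EE[WY]=\theta$, $\EE[W\mid X]=0$ and $\EE[W^2\mid X]=1/(\pi_0\pi_1)$. Hence, for every fixed model $g$, the score $\psi(g)$ has mean $\theta$ and finite variance, and
\begin{equation}\label{eq:moment}
C(g):=\frac1{\sqrt n}\sum_{i=1}^nW_i\,\bar g(X_i)
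\qquad\text{satisfies}\qquad
\EE[C(g)^2]=\frac{\EE[\bar g(X)^2]}{\pi_0\pi_1}\le\frac{\|g\|^2}{\pi_0\pi_1}.
\end{equation}

Now set $\delta:=\|\widehat h-h^\dagger\|+1/n$, $g_0:=(\widehat h-h^\dagger)/\delta$ and $g^\star:=\sum_{j=1}^{k+1}\lambda_j^\star g_j$. Since $\psi$ is affine and the weights sum to one, $\widehat\theta_{\hat\lambda}$ is the AIPW estimator of the model
\[
\widehat\lambda_1\widehat h+\sum_{j=1}^k\widehat\lambda_{j+1}f_j
=g^\star+\sum_{j=0}^{k+1}c_jg_j,
\qquad\text{where }c_0:=\widehat\lambda_1\delta\text{ and }c_j:=\widehat\lambda_j-\lambda_j^\star\text{ for }j\ge1.
\]
By \eqref{eq:score}, we therefore have the exact identity
\begin{equation}\label{eq:identity}
\sqrt n\,(\widehat\theta_{\hat\lambda}-\theta)
=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_i(g^\star)-\theta\big)-\sum_{j=0}^{k+1}c_j\,C(g_j).
\end{equation}

Every $c_j\pto0$, because $\delta\pto0$ and the formula \eqref{eq:weights} is continuous at the positive definite matrix $\Sigma$. Every $C(g_j)$ has bounded second moment by \eqref{eq:moment}. For $j=0$, this follows by integrating \eqref{eq:moment} over $\tilde\DD$, as $g_0$ is independent of $\DD$ and $\|g_0\|\le1$. So the last sum in \eqref{eq:identity} tends to zero in probability by the product rule. The first sum has i.i.d.\ centered terms, and $\psi(g^\star)=\sum_j\lambda_j^\star\psi(g_j)$ has variance $V_{\lambda^\star}$. The central limit theorem and Slutsky's lemma give the stated limit.

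Finally, \eqref{eq:weights} gives $\Sigma\lambda^\star=V_{\lambda^\star}\one$. For the $j$th coordinate vector $e_j$, it follows that
\[
0\le(e_j-\lambda^\star)^\top\Sigma\,(e_j-\lambda^\star)=\Sigma_{jj}-V_{\lambda^\star}.\tag*{$\square$}
\]

\subsubsection{Proof of Proposition~\ref{prop}}\label{apx:prop}
The setting of Theorem~\ref{thm} is case (a) with $m=1$ and external training data. Define
\begin{align*}
\text{in case (a):}\quad&\delta_r:=\|\widehat h_r-h^\dagger\|+1/n,\qquad u_r:=(\widehat h_r-h^\dagger)/\delta_r,\qquad v_{ir}:=\mathbb I\{i\in I_r\}\,W_i\,\bar u_r(X_i);\\
\text{in case (b):}\quad&\delta_r:=\widehat\beta_r-\beta_r,\qquad v_{ir}:=W_i\,\bar u_r(X_i).
\end{align*}
In both cases $\delta_r\pto0$, and \eqref{eq:score} gives
\begin{equation}\label{eq:folds}
\psi_i(\widehat h)=\psi_i(h^\dagger)-\sum_{r=1}^m\delta_r v_{ir}.
\end{equation}
Let $C_r:=n^{-1/2}\sum_iv_{ir}$. The calculation \eqref{eq:moment} shows that $\EE[C_r^2]=\EE[n^{-1}\sum_iv_{ir}^2]$ and that this quantity is bounded in $n$. In case (a), we apply it given the folds and the training data of $\widehat h_r$; then $u_r$ is a fixed model of norm at most one and the units in $I_r$ are i.i.d.

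\paragraph{Limit law}
By \eqref{eq:folds}, identity \eqref{eq:identity} holds with $c_0C(g_0)$ replaced by $\sum_r\widehat\lambda_1\delta_rC_r$. The product rule applies to each of these terms, and the rest of the proof is unchanged.

\paragraph{Covariance estimate}
By Markov's inequality, the sample second moments of the sequences $(v_{ir})_i$ and $(\psi_i(g_j))_i$, $j\ge1$, are bounded in probability. By Cauchy--Schwarz, so are all sample covariances between them. Insert \eqref{eq:folds} into $\widehat\Sigma$ and expand bilinearly. Every term with a factor $\delta_r$ tends to zero in probability. What remains is the sample covariance matrix of the i.i.d.\ vectors $(\psi_i(g_1),\dots,\psi_i(g_{k+1}))^\top$, which tends to $\Sigma$ by the law of large numbers. \hfill$\square$

\subsection{Connection with earlier proofs}\label{apx:compare}
Let $\widehat\theta_{\lambda^\star}$ denote the estimator that uses the oracle weights but keeps the fitted model $\widehat h$. In our notation, the earlier arguments follow the chain
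\[
\widehat\theta_{\hat\lambda}\;\approx\;\widehat\theta_{\lambda^\star}\;\approx\;\widehat\theta(g^\star).
\]
The right-hand approximation comes from a separate result: Proposition 1 in \citet{debartolomeis2025}, Lemma 1 in \citet{mezger2026}, and Lemma 3 in \citet{chernozhukov2026}. The left-hand one draws on that result again, since it needs $\widehat\theta(\widehat h)$ to be $\sqrt n$-consistent. Identity \eqref{eq:identity} goes directly from the first estimator to the last.

The table compares our proof with the two that use the weights of H-AIPW. It ignores the steps in \citet{mezger2026} that are specific to risk ratios or to regularization.

\begin{center}
\begin{tabular}{lccc}
\toprule
& \citep{debartolomeis2025} & \citep{mezger2026} & This paper\\
\midrule
Asymptotic approximations & two & two & one\\
Preliminary limit theorem for a fitted model & yes & yes & no\\
Tail bound conditional on the training sample & yes & yes & no\\
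Remainder split by treatment arm & yes & yes & no\\
Central limit theorem & scalar & multivariate & scalar\\
\bottomrule
\end{tabular}
\end{center}

Independence of the training sample is still used, once, to integrate the bound \eqref{eq:moment} for $g_0$. The same bound is needed anyway for the other models. The preliminary result of \citet{debartolomeis2025} now comes out as a special case: taking $k=0$ and $\widehat\lambda=\lambda^\star=1$ in \eqref{eq:identity} proves their Proposition 1.

\subsection{Role of the known propensity score}\label{apx:propensity}
Assumption~\ref{asm}(ii) cannot be weakened to $\PP(A=a)=\pi_a$. Let $X=A$ be Bernoulli$(1/2)$, and let $Y(0)=Y(1)$ be an independent uniform sign, so that $\theta=0$. Take $\widehat h(x,a)=h^\dagger(x,a)=x$ and $f_1(x,a)=x-1$. By \eqref{eq:score}, the two scores are $WY-2A$ and $WY+2A-2$. Both have mean $-1$, and their covariance matrix
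\[
\Sigma=\begin{pmatrix}5&3\\3&5\end{pmatrix}
\]
is non-singular. All the other hypotheses of Theorem~\ref{thm} hold, yet $\widehat\theta_{\hat\lambda}\pto-1\neq\theta$.

\end{document}
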